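\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\Lin}{\mathrm{Line}}
\newcommand{\Sig}{\mathrm{Sig}}
\DeclareMathOperator{\smax}{max2}

\title{Hiding Item Attributes under Random Valuations:\\ How Many Attributes Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a probabilistic second-price auction, the auctioneer can raise revenue by hiding some of the item's $k$ attributes. We ask how many attributes he needs before this is as good as arbitrary public signaling, when valuations are drawn independently for each instantiation of the item. For every fixed distribution with finite mean, attribute hiding approaches the optimal signaling revenue as $k$ grows. We then take $n$ bidders with independent uniform valuations and $C$ values per attribute, the model in which Guo and Deligkas tested their heuristics. For fixed $C$ and $n\to\infty$, the expected extra revenue is asymptotic to its signaling limit exactly when $k/n^{2(C-1)}\to\infty$. In this regime of many bidders, hiding at most one attribute per instantiation is asymptotically optimal for every $k$, while tree-structured schemes gain asymptotically nothing from having more than $2(C-1)\log_C n$ attributes. Finally, for uniform valuations, binary attributes, fixed $n$ and $k\to\infty$, the matching heuristic misses the limit by $(\pi^2/48+o(1))\,n(n-1)/k$ per instantiation.
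\end{abstract}

\section{Introduction}

A website that describes each visitor in full detail lets advertisers target precisely, but it may leave only one advertiser with a high bid. Pooling several kinds of visitors restores competition. Ghosh, Nazerzadeh and Sundararajan \cite{GNS} studied pooling into arbitrary clusters. Emek et al.\ \cite{EFG} and Miltersen and Sheffet \cite{MS} studied the more general signaling schemes, and showed that a linear program finds the best one when valuations are known.

Guo and Deligkas \cite{GD} allowed only the pools that arise from withholding attributes, such as age or location. They proved that the resulting optimization problem is NP-hard and proposed two heuristics. One reveals attributes along a decision tree. The other, for binary attributes, hides at most one attribute per visitor and computes a maximum weighted matching. On random instances with up to ten attributes, both came close to a linear programming upper bound. In these simulations it also rarely helped to hide two attributes at once.

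The number of attributes plays a role in this model that it does not play in clustering or signaling. A teenage male visitor from the US can be pooled with adult males from the US, or with teenage females from the US, or with teenage males from elsewhere. Every further attribute offers one more chance of finding a profitable partner. This suggests our question: \emph{how many attributes does the auctioneer need before hiding them is as good as sending arbitrary signals, and which schemes can make use of them?}

We answer this question for valuations that are drawn independently across instantiations. First, for any fixed distribution with finite mean, attribute hiding catches up with signaling as the number $k$ of attributes grows (Theorem~\ref{thm:conv}). The bidders may be asymmetric and correlated with one another.

For the uniform valuations used in \cite{GD}, we obtain sharp results. Here they are for binary attributes and a number of bidders $n\to\infty$. Each entry is the asymptotic expected extra revenue, as a fraction of the signaling limit.

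\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Number of attributes & Optimal, and matching & Tree-structured\\
\hline
$k\le 2\log_2 n$ & $2k/n^2$ & $2k/n^2$\\
$2\log_2 n\le k=o(n^2)$ & $2k/n^2$ & $4\log_2 n/n^2$\\
$k=\Theta(n^2)$ & bounded away from $0$ and $1$ & $4\log_2 n/n^2$\\
$k/n^2\to\infty$ & $1$ & $4\log_2 n/n^2$\\
\hline
\end{tabular}
\end{center}

So the polynomial-time matching heuristic is asymptotically optimal in every row, whereas the tree heuristic stops improving after logarithmically many attributes. Theorems~\ref{thm:threshold} and~\ref{thm:tree} treat any fixed number $C$ of values per attribute, where the threshold $n^2$ becomes $n^{2(C-1)}$. The two heuristics also differ when $n$ is fixed and $k\to\infty$. For $n\ge3$, trees stay bounded away from the limit (Theorem~\ref{thm:treefixed}). Matching approaches it at rate $1/k$, with a constant that we determine (Theorem~\ref{thm:match}). To our knowledge, the only earlier results on attribute hiding in this random model are the simulations of \cite{GD}.

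Random valuations have been studied under other kinds of disclosure. Hummel and McAfee \cite{HM} compared revealing everything with revealing nothing. Bergemann et al.\ \cite{BHM} optimized what bidders learn about their own values. Badanidiyuru, Bhawalkar and Xu \cite{BBX} designed signaling schemes for very large state spaces, including one that pools poorly contested states in pairs. None of these works confines the pools to subcubes of an attribute space. On the combinatorial side, Alon, Balogh and Potapov \cite{ABP} counted partitions of the hypercube into subcubes. Our last theorem builds on the solution of the random assignment problem by Aldous \cite{Ald} and on the treatment by W\"astlund \cite{Was}. In those works edge costs are independent, while ours are determined by the valuations at the endpoints.

\section{Model Description}

We use the model of \cite{GD}, with $k\ge1$ attributes taking $C\ge2$ values each. The set of instantiations is $\Omega=\{0,\dots,C-1\}^k$, and $m=C^k$. A \emph{natural bundle} is obtained by fixing some attributes and hiding the others. We call it an \emph{$h$-bundle} if $h$ attributes are hidden, and a \emph{line} if $h=1$.

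There are $n\ge2$ bidders. The auctioneer knows the valuation profile $v(\omega)\in\mathbb{R}_{\ge0}^n$ of each instantiation, and $v(b)=\sum_{\omega\in b}v(\omega)$. Write $\smax$ for the second largest coordinate of a vector. The revenue and the extra revenue of a bundle are
\[2(b)=\smax v(b),\qquad r(b)=2(b)-\sum_{\omega\in b}2(\omega).\]
We call $b$ \emph{profitable} if $r(b)>0$, and put $r^+=\max\{r,0\}$.

An \emph{attribute hiding scheme} partitions $\Omega$ into natural bundles, and its extra revenue is the sum of their values of $r$. It is \emph{tree-structured} if it can be obtained from $\{\Omega\}$ by repeatedly splitting a bundle along one of its hidden attributes. A \emph{signaling scheme} sends a public signal $\sigma$ with probability $\varphi(\sigma\mid\omega)$ and earns $\sum_\sigma\smax\sum_\omega\varphi(\sigma\mid\omega)v(\omega)$. Its extra revenue is again the excess over $\sum_\omega2(\omega)$.

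\begin{definition}
In the \emph{random model}, the profiles $v(\omega)$ are drawn independently from a distribution $F$ with finite mean, and the auctioneer then chooses his scheme. In the \emph{uniform model}, all $v_i(\omega)$ are independent $U(0,1)$. We write $\Sig$, $\Opt$, $\Tree$ and $\Lin$ for the expected extra revenue, divided by $m$, of the best signaling scheme, attribute hiding scheme, tree-structured scheme, and scheme made of lines and singletons, respectively.
\end{definition}

For $C=2$, $\Lin$ is the value of the matching heuristic. Our benchmark is the \emph{signaling limit}
\[S=\sup_\sigma\sum_s\smax\E[v\,\one\{\sigma=s\}]-\E\smax v,\]
where $v\sim F$ and $\sigma$ ranges over finite-valued random variables defined jointly with $v$. It does not depend on $k$.

Let $X_1(\omega)\ge X_2(\omega)$ be the two highest valuations at $\omega$, and call $g=X_1-X_2$ the \emph{gap}. The \emph{loss} of a set $b\subseteq\Omega$ is $\ell(b)=\frac12\sum_{\omega\in b}g(\omega)-r(b)$. Since $2(b)=\max_{i<j}\min\{v_i(b),v_j(b)\}$, we have
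\begin{equation}\label{eq:loss}
\ell(b)=\frac12\min_{i<j}\Big\{\sum_{\omega\in b}(X_1+X_2-v_i-v_j)(\omega)+|v_i(b)-v_j(b)|\Big\}\ge0.
\end{equation}
A singleton loses $g/2$. In the uniform model, $g$ has density $f(x)=n(1-x)^{n-1}$ on $[0,1]$, so $\E g=1/(n+1)$ and $\E g^2\le2/n^2$.

\begin{prop}\label{prop:S}
In the random model, $\max\{\Tree,\Lin\}\le\Opt\le\Sig\le S$. In the uniform model, $S=\frac1{2(n+1)}$ and $\Sig\ge S-\frac1{2\sqrt m}$.
\end{prop}

\begin{proof}
In the first claim only $\Sig\le S$ needs proof. Draw an instance, a uniform $\omega$, and a signal from the optimal scheme. As in \cite{EFG}, let $\sigma$ record only the winner and the runner-up after that signal. The function $\smax$ is linear on vectors with a given winner and runner-up. So the sum in the definition of $S$, for $v=v(\omega)$, is the expected revenue divided by $m$.

Next, $\smax y\le\max_{i<j}(y_i+y_j)/2$ gives $S\le\E g/2$. In the uniform model, equality holds by symmetry when $\sigma$ is the unordered pair of highest bidders. Finally, cluster the instantiations of an instance by this pair. By \eqref{eq:loss} and Cauchy--Schwarz, each of the $\binom n2$ clusters has expected loss at most $\frac12\big(m\E g^2/\binom n2\big)^{1/2}$. The total is at most $\sqrt m/2$.
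\end{proof}

Thus, in the uniform model, a scheme falls short of $S$ by exactly its expected loss per instantiation. Also, $\Sig\sim S$ as soon as $m/n^2\to\infty$, so signaling needs only logarithmically many attributes.

\section{Convergence Result}

Our basic construction goes through the attributes one at a time. It can be analyzed exactly, because points that differ in an attribute not yet processed have independent histories.

\begin{lemma}\label{lem:greedy}
Label the points of $\{0,\dots,C-1\}^t$ independently and with the same distribution. A label is either blank or consists of a class and a role in $\{1,\dots,C\}$, with all roles equally likely within each class. Using only the labels, one can choose disjoint lines, each consisting of points of one class with distinct roles, such that for every class and point,
\[\Pr(\text{the point has this class and is uncovered})\le C\,t^{-1/(C-1)}.\]
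\end{lemma}

\begin{proof}
At step $s=1,\dots,t$, choose every line that hides attribute $s$, has labels of the required form, and is still entirely uncovered. Fix a class. Let $x_s$ be the probability that a given point has this class and a given role, and is uncovered after step $s$. By symmetry it depends on neither the point nor the role.

Before step $s$, the status of a point is determined by the labels of the points that agree with it on attributes $s,\dots,t$. The $C$ points of a line hiding attribute $s$ therefore have independent labels and statuses, and
\[x_s=x_{s-1}-(C-1)!\,x_{s-1}^C.\]
Unless $x_s=0$, this implies $x_s^{1-C}\ge x_{s-1}^{1-C}(1+x_{s-1}^{C-1})=x_{s-1}^{1-C}+1$. Hence $x_t\le t^{-1/(C-1)}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Fix $n$, $C$ and a distribution $F$ with finite mean. In the random model, $\Opt\to S$ as $k\to\infty$.
\end{theorem}

\begin{proof}
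Fix a variable $\sigma$ as in the definition of $S$. Color the instantiations so that the pairs $(v(\omega),\sigma(\omega))$ are independent copies of $(v,\sigma)$.

We claim that for all $h$ and $\epsilon>0$ there is a $K$ with the following property. Using only the colors and independent coins, one can cover an expected fraction at least $1-\epsilon$ of a $K$-bundle by disjoint monochromatic $h$-bundles.

For $h=0$ this is trivial. Given $K$ for $h$ and $\epsilon/2$, add $t$ attributes and run the rule independently in each of the $C^t$ copies of the $K$-bundle. For each $h$-bundle $b$ of the $K$-bundle and each color $s$, do the following. Give a uniformly random role to every copy in which $b$ was chosen and has color $s$, leave the other copies blank, and apply Lemma~\ref{lem:greedy}. Each chosen line merges $C$ translates of $b$ into a monochromatic $(h+1)$-bundle. The number of pairs $(b,s)$ does not depend on $t$. So for large $t$ the unmerged $h$-bundles cover an expected fraction at most $\epsilon/2$, which proves the claim.

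For $k\ge K$, apply the rule in each copy of the $K$-bundle and sell the uncovered points separately. Given the colors and coins, the profiles in a bundle of color $s$ are independent and identically distributed, with mean $\mu_s=\E[v\mid\sigma=s]$. The function $\smax$ is Lipschitz. By the $L^1$ law of large numbers, for large $h$ the bundle earns at least $\smax\mu_s-\epsilon$ per point in expectation. The expected revenue per instantiation is therefore at least
\[\sum_s\Pr(\sigma=s)\smax\mu_s-\epsilon\big(1+\max_s\smax\mu_s\big).\]
Since $\epsilon$ and $\sigma$ are arbitrary, $\liminf\Opt\ge S$. Proposition~\ref{prop:S} gives the reverse bound.
\end{proof}

\section{Threshold Result}

From now on we work in the uniform model. In this section $C$ is fixed and $n\to\infty$, and implicit constants depend only on $C$. Put
\[N=n^{2(C-1)}.\]
A line can be profitable only if the same two bidders do well at all its $C$ points, which suggests a probability of order $n^2n^{-2C}=1/N$.

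To make this precise, let $a_i(\omega)=n(1-v_i(\omega))$, which is uniform on $[0,n]$. Let $\xi(\omega)$ be the second smallest of these numbers. Extend both additively to bundles. Then
\begin{equation}\label{eq:r}
n\,r(b)=\max_{i<j}\min\{\xi(b)-a_i(b),\,\xi(b)-a_j(b)\}.
\end{equation}
Define
\[Y_{ij}(\omega)=\exp\Big(\frac{\xi(\omega)}4-\frac{a_i(\omega)+a_j(\omega)}8\Big),\qquad W(b)=\sum_{i<j}\prod_{\omega\in b}Y_{ij}(\omega).\]
Bounding the minimum in \eqref{eq:r} by the average gives $e^{nr(b)/4}\le W(b)$. In particular, $\one\{r(b)>0\}\le W(b)$ and $r^+(b)\le4W(b)/n$.

\begin{lemma}\label{lem:W}
There is a constant $A$ such that, for large $n$:
\begin{enumerate}
\item[(a)] $\E W(b)\le n^2(A/n^2)^{|b|}$ for every bundle $b$. For lines this is $O(1/N)$.
\item[(b)] $\E[W(b)W(b')]=O(1/N^2)$ for distinct lines $b,b'$.
\item[(c)] If $k\le N\sqrt n$, the sum of $\E W(b)$ over all natural bundles with at least two hidden attributes is $O(mk^2/N^3)$.
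\end{enumerate}
\end{lemma}

\begin{proof}
Fix a set of at most four bidders, and let $\eta$ be the second smallest $a_i(\omega)$ among the others. Then $\xi\le\eta$, and $\eta$ is independent of the fixed bidders. For $n\ge20$ we have $\Pr(\eta>x)\le(1+x)e^{-3x/4}$, so $\E e^{\eta/2}=O(1)$. Also $\E e^{-ca_i}\le1/(cn)$ for $c>0$. Hence $\E Y_{ij}\le A/n^2$, which gives (a).

In the same way, $\E[Y_{ij}Y_{i'j'}]=O(n^{-s})$, where $s$ is the number of distinct indices. So $\E(\sum_{i<j}Y_{ij})^2=O(1)$. Two distinct lines that meet share exactly one point, and then
\[\E[W(b)W(b')]=\E\Big(\sum_{i<j}Y_{ij}\Big)^2\,(\E Y_{12})^{2(C-1)}=O(1/N^2).\]
For disjoint lines, (b) follows from (a) and independence.

The sum in (c) is at most $m\sum_{h\ge2}k^hn^2(A/n^2)^{C^h}$. The ratio of consecutive terms is $O(k/N^4)=o(1)$, and the first term is $O(k^2/N^{C+1})$.
\end{proof}

\begin{lemma}\label{lem:gamma}
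There is a constant $\gamma_C\in(0,\infty)$ such that a line $b$ has $\E r^+(b)\sim C\gamma_C/(nN)$. Moreover, $\gamma_2=1$ and $\gamma_3=14$.
\end{lemma}

\begin{proof}
Let $z_i=(\xi(b)-a_i(b))^+$, so that $nr^+(b)=\smax z$. Sorting the $z_i$ shows that
\[0\le\sum_{i<j}\min\{z_i,z_j\}-\smax z\le2\sum_{i<j<l}\min\{z_i,z_j,z_l\}.\]
Each minimum on the right is at most $4\exp(\xi(b)/4-(a_i+a_j+a_l)(b)/12)$. As in Lemma~\ref{lem:W}, the right side has expectation $O(n^{3-3C})=o(1/N)$.

It remains to estimate $\binom n2\E\min\{z_1,z_2\}$. Condition on the values $x_s,y_s$ of $a_1,a_2$ at the $C$ points. Their joint density is $n^{-2C}$. At each point, the two smallest remaining $a_i$ converge in law to the first two points of a unit-rate Poisson process. The tail bound on $\eta$ gives uniform integrability, and bounds the conditional expectation by $O(e^{-\sum(x_s+y_s)/8})$. Dominated convergence now proves the asymptotic formula, with
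\[\gamma_C=\frac1{2C}\int_{\mathbb{R}_+^{2C}}\E\Big(\sum_s\xi_s-\max\Big\{\sum_sx_s,\sum_sy_s\Big\}\Big)^+dx\,dy.\]
Here $\xi_s$ is the second smallest among $x_s$, $y_s$ and the points of the $s$-th Poisson process. The integrand is positive near the point with $y_1=x_2=1$ and all other coordinates zero, so $\gamma_C>0$.

By the Mecke formula for Poisson processes, $2C\gamma_C=\int_0^\infty H(t)\,dt$, with $H$ defined as follows. Take $C$ independent processes, each shifted so that its second point is at $0$. Then $H(t)$ is the expected number of ways to give bidders $1$ and $2$ distinct points of each process so that both bidders' totals are below $-t$.

A shifted process has one negative point $-G$, where $G$ is exponential with mean $1$. Its other points are independent of $G$ and have intensity $\mu$, which is Lebesgue measure on $\mathbb{R}_+$ plus a unit atom at $0$. Ordered pairs of distinct such points have intensity $\mu\otimes\mu$ with the atom at $(0,0)$ removed. We use $\int e^{-x}d\mu=2$ and $\int xe^{-x}d\mu=1$.

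Each bidder needs at least one negative point. For $C=2$ this gives $H(t)=2(2e^{-t})^2$. For $C=3$, the choices using two negative points contribute $6(2e^{-t})^2(2^2-1)$, and those using three contribute $6\cdot(3+2t)e^{-t}\cdot4e^{-t}$. The integrals of $H$ are $4$ and $84$, respectively.
\end{proof}

We will use the following consequence twice. Suppose that a line is kept exactly when it is profitable and none of $q$ specified other lines is. Since $r^+(b)\one\{r(b')>0\}\le4W(b)W(b')/n$, its expected contribution is at least
\begin{equation}\label{eq:isolated}
\frac{C\gamma_C-o(1)-O(q/N)}{nN}.
\end{equation}

\begin{theorem}\label{thm:threshold}
In the uniform model, fix $C$, let $n\to\infty$, and let $k=k(n)\ge1$ be arbitrary. Then:
\begin{enumerate}
\item[(i)] $\Lin\sim\Opt=\Theta\big(\min\{k,N\}/(nN)\big)$.
\item[(ii)] If $k=o(N)$, then $\Opt\sim\gamma_Ck/(nN)$.
\item[(iii)] $\Opt\sim S$ if and only if $k/N\to\infty$.
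\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Few attributes.} There are $km/C$ lines, so $\Lin\le(\gamma_C+o(1))k/(nN)$. For a lower bound, consider the lines that hide one of the first $k'\le k$ attributes. Among them, keep the profitable lines that meet no other profitable one. By \eqref{eq:isolated},
\[\Lin\ge\big(\gamma_C-o(1)-O(k'/N)\big)\frac{k'}{nN}.\]
Take $k'=\min\{k,\lfloor cN\rfloor\}$ for a small constant $c>0$. Together with $\Lin\le S$, these bounds prove the estimates in (i) and (ii) for $\Lin$. If $k\le N\sqrt n$, Lemma~\ref{lem:W}(c) gives
\[\Opt-\Lin=O\big(k^2/(nN^3)\big)=o(\Lin).\]

\emph{Many attributes.} Suppose $k/N\to\infty$. We show that $\Lin\sim S$, which completes (i) and proves one direction of (iii). Let $i<j$ be the two highest bidders at $\omega$, and put $D(\omega)=v_i(\omega)-v_j(\omega)$. This variable is independent of the pair $\{i,j\}$. Its density is symmetric and unimodal, so it is a mixture of uniform distributions on intervals centered at $0$.

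There is then a random vector $(D_1,\dots,D_C)$ with sum zero whose coordinates all have the law of $D$, a fact due to R\"uschendorf and Uckelmann \cite{RU}. Indeed, for $U$ uniform on $[-1,1]$, all coordinates of
\[(U,-U)\qquad\text{and}\qquad(U,\ U-\operatorname{sgn}U,\ \operatorname{sgn}U-2U)\]
are uniform on $[-1,1]$. Concatenate such vectors and multiply by a common random scale.

Fix $\epsilon>0$. Independently for each $\omega$, choose a uniform role $s$, set $D_s=D(\omega)$, and draw the other coordinates from their conditional law. The resulting vector is independent of $s$. If some coordinate exceeds $1/(\epsilon n)$ in absolute value, leave $\omega$ blank. By Markov's inequality this has probability at most $C\epsilon$. Otherwise let the class of $\omega$ consist of $\{i,j\}$ and $(\lfloor nD_1/\epsilon\rfloor,\dots,\lfloor nD_C/\epsilon\rfloor)$.

There are at most $K_\epsilon n^2$ classes, where $K_\epsilon$ does not depend on $n$. Lemma~\ref{lem:greedy} leaves a point uncovered with probability
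\[p\le C\epsilon+CK_\epsilon n^2k^{-1/(C-1)}=C\epsilon+o(1).\]
On a chosen line, all points have the same two highest bidders. Their values of $D$, listed by role, are coordinatewise within $\epsilon/n$ of a vector with sum zero. By \eqref{eq:loss}, the line loses at most $\epsilon/(2n)$ per point. By Cauchy--Schwarz, the uncovered points add at most $\frac12\sqrt{p\,\E g^2}\le\sqrt{2p}/(2n)$ to the loss per instantiation. Since $\epsilon$ is arbitrary, $S-\Lin=o(1/n)$.

\emph{Necessity.} Suppose $k\le\lambda N$ along a subsequence, with $\lambda$ fixed. Fix $\omega$, and let $p(v)$ be the probability that a given line through $\omega$ is profitable, conditional on $v(\omega)=v$. Its mean is $O(1/N)$. So for some constant $K$ we have $p(v)\le K/N$ with probability at least $3/4$. Also $\Pr(g\ge\frac1{2n})\ge1/2$.

Given $v(\omega)$, the $k$ lines through $\omega$ are independent. Hence, with probability at least $\frac14(1-K/N)^{\lambda N}$, the point $\omega$ has gap at least $\frac1{2n}$ and lies on no profitable line. A best scheme made of lines and singletons then sells $\omega$ alone, and loses at least $\frac1{4n}$ on it. All other losses are nonnegative, so $\Lin/S$ stays bounded away from $1$. By (i), so does $\Opt/S$.
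\end{proof}

\section{Tree-Structured Attribute Hiding Schemes}

The optimal tree chooses each split with knowledge of the entire instance. We show that, with many bidders, this freedom is worth almost nothing until the bundles have shrunk to about $N$ points.

\begin{theorem}\label{thm:tree}
In the uniform model, fix $C$, let $n\to\infty$, and let $k=k(n)\ge1$ be arbitrary. Then
\[\Tree\sim\gamma_C\,\frac{\min\{k,\ \log_CN\}}{nN}.\]
\end{theorem}

\begin{proof}
Let $L=\log_CN$. For the lower bound, put $d=\min\{k,\lfloor L-2\log_CL\rfloor\}$ and reveal all but the first $d$ attributes. Each resulting $d$-bundle contains $dC^{d-1}\le N/L$ lines. If exactly one of them is profitable, keep it and split everything else into singletons. Otherwise split the whole bundle into singletons. This scheme is tree-structured, and \eqref{eq:isolated} gives $\Tree\ge(\gamma_C-o(1))d/(nN)$.

For the upper bound, put $d=\lceil L\rceil$. If $k\le d$, use $\Tree\le\Opt$ and Theorem~\ref{thm:threshold}(ii). Assume $k>d$. Let $\theta=L^{-1/2}$, which is at most $1/4$ for large $n$. Let $T_h$ be $n$ times the best tree-structured extra revenue inside an $h$-bundle, and put $M_h=\E e^{\theta T_h}\ge1$.

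We first bound $M_d$. Comparing power series gives
\[u(b):=e^{\theta nr^+(b)}-1\le\theta nr^+(b)+16\theta^2W(b).\]
Expand $\prod(1+u(b))$ over the non-singleton bundles of the optimal tree. This shows that $e^{\theta T_d}\le\sum_O\prod_{b\in O}u(b)$, where $O$ ranges over all families of disjoint non-singleton natural bundles inside the $d$-bundle. Disjoint bundles are independent, so $M_d\le\prod_b(1+\E u(b))$. By Lemmas~\ref{lem:W} and~\ref{lem:gamma},
\[\frac{\ln M_d}{C^d}\le\frac1{C^d}\sum_b\E u(b)\le\theta(\gamma_C+o(1))\frac dN.\]

Now let $h>d$. An $h$-bundle $b$ is either sold whole or split along one of $h$ attributes, and each split has $C$ independent parts. By Jensen's inequality and Lemma~\ref{lem:W}(a), $\E e^{\theta nr(b)}\le(\E W(b))^{4\theta}\le1$. Bounding the maximum over the options by their sum, we get
\[M_h\le1+hM_{h-1}^C\le(h+1)M_{h-1}^C.\]
Take logarithms and iterate. By Jensen's inequality again,
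\[n\,\Tree\le\frac{\ln M_k}{\theta C^k}\le\frac{\ln M_d}{\theta C^d}+\frac1\theta\sum_{h>d}\frac{\ln(h+1)}{C^h}\le\frac{(\gamma_C+o(1))L+O(\sqrt L\ln L)}N.\qedhere\]
\end{proof}

With two bidders, hiding every attribute is optimal, because the minimum of two sums is at least the sum of the minima. Three bidders are already enough for Theorem~\ref{thm:conv} to fail for trees.

\begin{theorem}\label{thm:treefixed}
In the uniform model, for every fixed $n\ge3$ and $C\ge2$, we have $\sup_k\Tree<S$.
\end{theorem}

\begin{proof}
For an $h$-bundle $b$ and $\theta>0$, let $y_h=\E e^{-\theta\ell(b)}$. By \eqref{eq:loss}, $\ell(b)>0$ almost surely, so each $y_h$ tends to $0$ as $\theta\to\infty$. The same formula gives
\[y_h\le\binom n2q^{C^h},\qquad q=\E e^{-\theta(X_1+X_2-v_1-v_2)/2}.\]
As $\theta\to\infty$, $q$ tends to $1/\binom n2\le1/3$. Use this bound for large $h$, and $y_h\to0$ for the finitely many other values of $h$. We can thus fix $\theta$ so that $y_h\le2^{-C^h}/(8(h+2))$ for all $h\ge0$.

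Let $Z_h$ be the expected sum of $e^{-\theta\cdot\text{total loss}}$ over all splitting trees of an $h$-bundle. Then $Z_0=y_0$ and $Z_h=y_h+hZ_{h-1}^C$. Since $h/(4(h+1))^C\le1/(16(h+2))$, induction gives $Z_h\le2^{-C^h}/(4(h+2))$. By Jensen's inequality,
\[e^{-\theta m(S-\Tree)}\le Z_k\le2^{-m}.\]
So $S-\Tree\ge(\ln2)/\theta$ for every $k$.
\end{proof}

\section{Weighted Matching}

In this section $C=2$, $n$ is fixed and $k\to\infty$. Instantiations are the vertices of a hypercube, and lines are its edges.

Take a graph with nonnegative edge costs and a penalty $\theta>0$. Charge a matching for its edges, plus $\theta$ for each unmatched vertex. Let $V_\theta$ be the minimum charge divided by the number of vertices. Edges of cost at least $2\theta$ can be discarded. We rely on two known results.
\begin{itemize}
\item On the complete graph with $M$ vertices and independent exponential costs of mean $M$, $\E V_\theta$ tends to a limit $\Phi(\theta)$ as $M\to\infty$. This limit increases to $\pi^2/12$ as $\theta\to\infty$ \cite{Ald,Was}.
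\item For all $\epsilon>0$ and $\Delta$, there is a randomized rule that decides on each edge from a neighborhood of bounded radius and has the following guarantee. In every graph with degrees at most $\Delta$ and weights in $[0,1]$, it finds a matching whose expected weight is within $\epsilon$ per vertex of the maximum \cite{NO}.\footnote{One such rule runs for a bounded number of rounds. Each round marks every short improving alternating path or cycle with a small probability, and applies those that meet no other marked one. While the deficit exceeds $\epsilon/2$ per vertex, cutting up the symmetric difference with an optimum gives disjoint short improvements worth $\epsilon/4$ per vertex. So each such round gains a fixed amount per vertex in expectation.}
\end{itemize}

In the \emph{Poisson tree of intensity $\rho$}, the costs of the edges from each vertex to its children form an independent Poisson process of rate $\rho$ on $[0,2\theta)$.

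\begin{lemma}\label{lem:local}
Suppose that, in a sequence of random graphs, the neighborhood of any fixed radius around a uniform vertex converges in total variation to that of the root of a Poisson tree. Suppose that the intensity $\rho$ of this tree is a positive bounded random variable. Then $\E V_\theta\to\E[\Phi(\rho\theta)/\rho]$.
\end{lemma}

\begin{proof}
Delete the edges at vertices of degree above $\Delta$, and run the local rule with weights $1-\text{cost}/(2\theta)$. Its expected charge per vertex exceeds $\E V_\theta$ by at most $2\theta(\epsilon+\Pr(\text{degree}>\Delta))$. This charge is the expectation of a bounded function of a neighborhood, so it converges to its value on the tree.

For constant $\rho$, the complete graph above with costs divided by $\rho$ has the same limiting neighborhoods \cite{Was}, and its value tends to $\Phi(\rho\theta)/\rho$. So the value of the rule on the tree differs from $\Phi(\rho\theta)/\rho$ by an error of the same form. Let $\epsilon\to0$ and $\Delta\to\infty$. The errors vanish uniformly for bounded $\rho$.
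\end{proof}

\begin{theorem}\label{thm:match}
In the uniform model with $C=2$ and fixed $n\ge2$, as $k\to\infty$,
\[\Lin=\frac1{2(n+1)}-\Big(\frac{\pi^2}{48}+o(1)\Big)\frac{n(n-1)}k.\]
\end{theorem}

\begin{proof}
The \emph{type} of a vertex is the ordered pair of its highest and second highest bidders. It is uniform on $\nu=n(n-1)$ values and independent of the gap. Types $(i,j)$ and $(j,i)$ are \emph{opposite}. By \eqref{eq:loss}, an edge between opposite types with gaps $g,g'$ loses at most $|g-g'|/2$.

\medskip\noindent\emph{Lower bound on the loss.} Fix $\theta$ and give each edge $b$ the cost $k\ell(b)$. Condition on the profile of a vertex $\omega$ with distinct valuations, type $(i,j)$ and gap $g\in(0,1)$. For large $k$, an edge $\omega\omega'$ of cost below $2\theta$ must attain the minimum in \eqref{eq:loss} at the pair $\{i,j\}$. So $v_j(\omega')-v_i(\omega')=g+O(1/k)$.

If $\omega'$ is not of the opposite type, a third valuation at $\omega'$ must also lie within $O(1/k)$ of $v_i(\omega')$. The two conditions together have probability $O(k^{-2})$, which is negligible. If $\omega'$ is of the opposite type, the cost is $k|g-g'|/2$. On $[0,2\theta)$ the cost therefore has density $(\rho+o(1))/k$, apart from the negligible event, where
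\[\rho=4f(g)/\nu.\]

Explore the edges of cost below $2\theta$ outward from $\omega$, for a bounded number of steps. With probability $1-o(1)$, the discovered vertices have gaps $g+O(1/k)$, and for $n\ge3$ their second and third valuations differ by more than $4\theta/k$. So the same calculation applies to each of them. Two vertices of the cube have at most two common neighbors. Hence all but $O(1)$ neighbors of a newly discovered vertex are unexamined, and each previously rejected one is accepted with probability $O(1/k)$. With probability $1-o(1)$, the discovered edges use distinct attributes, and then the discovered vertices span no other cube edge. The neighborhood thus converges in total variation to that of the Poisson tree of intensity $\rho$.

An unmatched vertex loses at least $\theta/k$ unless $g<2\theta/k$, which has probability $o(1)$. By Lemma~\ref{lem:local}, $\liminf k(S-\Lin)\ge\E[\Phi(\rho\theta)/\rho]$. As $\theta\to\infty$, the right side increases to
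\[\frac{\pi^2}{12}\int_0^1\frac{\nu}{4f(x)}f(x)\,dx=\frac{\pi^2\nu}{48}.\]

\medskip\noindent\emph{Upper bound: a first matching.} As is customary for random assignment, we find an almost perfect matching and then repair it with edges held in reserve. Fix $\epsilon\in(0,1)$ and then a large constant $B$, depending on $\epsilon$ and $n$. Put $\theta=B^{3/2}$ and $k'=\lfloor(1-\epsilon)k\rfloor$. Write $g=Q(u)$, where $Q(u)=1-(1-u)^{1/n}$, so that the quantile $u$ is uniform on $[0,1]$.

Regard quantiles as points of a circle of length $1$. Work separately in each subcube spanned by the first $k'$ attributes. Allow only edges between opposite types. Let the cost of such an edge be $2k'/\nu$ times the length of the shorter arc between its two quantiles. The exploration above now gives a Poisson tree of intensity $1$, so $\E V_\theta\le\pi^2/12+o(1)$. Choose an optimal matching uniformly at random.

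This construction is invariant under translating the cube, rotating the circle and permuting the bidders. So, for large $k$, a vertex of any given type and quantile is unmatched with probability at most $1/\theta=B^{-3/2}$. Also, the expected number of matching arcs over a given point of the circle, divided by $m$, is a constant
\[\alpha\le\Big(\frac{\pi^2}{12}+o(1)\Big)\frac\nu{2k'}.\]
Delete the edges whose arcs cross $0$. Their endpoints have quantiles within $\theta\nu/k'$ of $0$ or $1$. The remaining edges have expected loss at most $\frac12\int_0^1\alpha\,dQ=\alpha/2$ per vertex.

\medskip\noindent\emph{Upper bound: repair.} We proceed in levels $t=0,\dots,J-1$, where $J=\lfloor\frac34\log_2k\rfloor$. Let $w_0\in[B/k,2B/k)$ be a power of $1/2$. At level $t$, divide $[0,1]$ into bins of width $w_t=2^tw_0=o(1)$. A bin is \emph{outer} if it comes within $\theta\nu/k'$ of $0$ or $1$, and \emph{inner} otherwise.

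Given its type and bin, a vertex is initially matched within its bin with probability at least $1-B^{-3/2}-2\alpha/w_0\ge1/2$. Merging bins preserves this bound, and so will the repairs.

Level $t$ has $50$ rounds. Each round uses two new disjoint sets of
\[\kappa_t=\Big\lfloor\frac{\epsilon k}{200(t+1)^2}\Big\rfloor\]
attributes. In total fewer than $\epsilon k$ attributes are needed. A \emph{repair path} is a path $\omega_1\omega_2\omega_3\omega_4$ such that:
\begin{itemize}
\item its quantiles lie in one bin, and its types are $(i,j),(j,i),(i,j),(j,i)$ with $i<j$;
\item $\omega_1$ and $\omega_4$ are unmatched, and $\omega_2\omega_3$ is a matching edge;
\item $\omega_1\omega_2$ uses an attribute of the first new set, and $\omega_3\omega_4$ one of the second.
\end{itemize}
Let $\delta$ be the probability that a vertex of a given type and bin is unmatched before the round. Put $p=w_t/\nu$ and $d=\kappa_tp$. Mark each repair path in this bin independently with probability $q=\min\{1,1/(10d^2\delta)\}$. Augment along every marked path that meets no other marked path.

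Before each round, the subcubes spanned by the attributes used so far have independent, identically distributed and translation-invariant states. The value of $\delta$ does not depend on the type: all pairs of bidders are treated alike, and each augmentation matches one more vertex of each of two opposite types. For large $k$ we have $d\ge\epsilon B2^t/(400\nu(t+1)^2)$. So, if $B$ is large enough,
\begin{equation}\label{eq:d}
d\ge1\quad\text{and}\quad\frac1{10d^2}\le3^{-t-1}B^{-3/2}\qquad\text{at every level }t.
\end{equation}

Fix a bin and a pair $i<j$. The two ends and the middle edge of a repair path lie in three different subcubes. The expected number of repair paths per vertex is therefore at least $(p/2)(d\delta)^2$.

Now condition on the three subcubes of one repair path. Another repair path that meets it must share its middle edge, its first vertex or its last vertex, in the same position. The expected number sharing the middle edge is at most $2d\delta+(d\delta)^2$. A path with the same first vertex and a different middle edge continues through two further subcubes, so the expected number of these is at most $d^2\delta$. The same holds for the last vertex. The total is at most $5d^2\delta$. Hence a marked path is used with probability at least $1/2$, and the round decreases $\delta$ by at least $qd^2\delta^2/4$. This equals $\delta/40$ whenever $\delta\ge1/(10d^2)$.

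We have $(39/40)^{50}<1/3$, and merging two bins averages their values of $\delta$. By \eqref{eq:d} and induction, after $t$ levels $\delta\le3^{-t}B^{-3/2}$ in inner bins and $\delta\le3^{-t}$ in outer bins.

At level $t$, a bin $I$ sees at most $\delta w_t/2$ augmentations per vertex in expectation, with $\delta$ taken at the start of the level. Each adds edges of total loss at most $|Q(I)|$. These lengths sum to $1$ over all bins, and to $o(1)$ over the outer bins, uniformly in $t$. So the expected added loss per vertex is at most
\[\sum_t\frac{w_t}2\,3^{-t}\big(B^{-3/2}+o(1)\big)\le\frac{3B^{-1/2}+o(1)}k.\]
At the end, a vertex is unmatched with probability at most $3^{-J}=o(1/k)$, and then loses at most $1/2$. Altogether,
\[\limsup_{k\to\infty}k(S-\Lin)\le\frac{\pi^2\nu}{48(1-\epsilon)}+3B^{-1/2}.\]
Let $B\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{The Experiments Revisited}

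The simulations in \cite{GD} all have $k=n$, a sequence along which $k=o(N)$. They report the extra revenue as a percentage of the revenue from full disclosure, whose expectation is $(n-1)/(n+1)$ per instantiation. The table compares their two largest setups with the leading term of Theorem~\ref{thm:threshold}(ii). The first three numerical columns are theirs. The last is an asymptotic formula evaluated at small $n$, so only rough agreement can be expected.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Setup & Tree & Match & UB & Leading term\\
\hline
$C=2$, $k=n=10$ & 0.836 & 0.927 & 0.950 & 1.22\\
$C=3$, $k=n=8$ & 0.296 & NA & 0.361 & 0.44\\
\hline
\end{tabular}
\end{center}

Our theorems say how these experiments continue as $k=n\to\infty$. Hiding one attribute at a time becomes asymptotically optimal, as the simulations suggested. The good performance of trees does not persist:
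\[\frac{\Tree}{\Opt}\sim\frac{2(C-1)\log_Cn}n\longrightarrow0.\]

We can also account for the column UB. This bound maximizes $\sum_bz_br(b)$ over $z\in[0,1]$, subject to $z_b+z_{b'}\le1$ for distinct intersecting bundles. It is at most the sum of $r^+$ over all natural bundles. Setting $z_b=1/2$ on profitable lines shows that it is at least half the sum of $r^+$ over lines. By Lemmas~\ref{lem:W} and~\ref{lem:gamma}, for fixed $C$ and $n\to\infty$, its expectation is asymptotically exact when $k=o(N)$. It is too large by an unbounded factor when $k/N\to\infty$.

\section{Future Research}

For $k=\lambda N$ with $\lambda$ fixed, we have shown only that $\Opt/S$ stays away from $0$ and $1$. It would be interesting to find its limit. For $C\ge3$ the best scheme made of lines is a hypergraph matching, and we do not know whether a polynomial-time algorithm is asymptotically optimal in this window. A second question concerns fixed $n$. Theorem~\ref{thm:match} gives the rate of convergence when at most one attribute is hidden, but larger bundles can balance two bidders more finely, and the rate for $\Opt$ remains open. Finally, real advertisers tend to value similar visitors similarly. Our proofs use independence across instantiations throughout, and we do not know how the thresholds move when neighboring instantiations are correlated.

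\end{document}
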